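# When Spatial Random Effects Remove Confounding: Coverage and Replication in Bayesian Regression for Multilevel Areal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial random effects are often used to adjust for unmeasured confounders, but little is known about whether the resulting credible intervals cover the regression coefficient. We study this question for the Gaussian multilevel model with inverse-gamma priors on both variances, assuming that the covariate is a smooth spatial trend plus independent Gaussian noise. Suppose the random effect has a fixed Hölder continuous covariance function on a bounded region, and the trend lies in its reproducing kernel Hilbert space. We prove that equal-tailed intervals then have asymptotic coverage at least nominal, uniformly over all confounders and errors that have bounded mean square and are independent of the covariate noise. The confounder may be arbitrarily rough, and neither replication nor balance is needed. The usual conditional autoregressive priors lack this property on a periodic square grid with $n$ areas and $m$ observations per area. With a smooth confounder, the intrinsic model is displaced by an explicit number of posterior standard deviations, which is the same for all $m=o(n)$. With a rough confounder correlated with the trend, the coverage of the Leroux and nonspatial models tends to zero if $m\to\infty$ and $m=o(n)$, and to the nominal level if $m/n\to\infty$.

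**Key words:** Areal data; Conditional autoregressive model; Credible intervals; Multilevel modeling; Spatial confounding.

## 1. Introduction

Area-level random effects serve two purposes in regression. They account for residual dependence, and they stand in for unmeasured variables that vary over space (Clayton et al. 1993). The second purpose is disputed, because the fitted model treats the random effects as independent of the covariate, while a confounder is associated with it.

Lin and Warren (2026) study the first purpose for multilevel data. For a fixed map and fixed covariance parameters, they show that the full conditional distributions of a coefficient under spatial and nonspatial models merge as the within-area sample size grows, provided the covariate varies within areas. They leave open whether replication also reduces bias from unmeasured area-level covariates, and what this means for interval coverage.

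Work on spatial confounding has mainly concerned point estimation. Adding a spatial effect can change a coefficient substantially (Reich et al. 2006), and the bias depends on the spatial scales of the covariate and the confounder (Paciorek 2010). The problem persists in multilevel models (Nobre et al. 2021). Gilbert et al. (2025) prove consistency of generalized least squares when the confounder is a continuous function of location and the covariate has nonspatial variation. Huang (2026) studies rates under grid refinement and finds that a Leroux model with a fixed correlation parameter approaches the error of ordinary least squares.

Interval estimation has been studied for the partially linear model. Partial splines attain the parametric rate when the covariate has no trend (Heckman 1986), but their bias can dominate otherwise (Rice 1986). This has led to estimators that first remove the trend from the covariate (Speckman 1988, Dupont et al. 2022, Wiecha et al. 2025). The results closest to ours are the semiparametric Bernstein–von Mises theorems of Bickel and Kleijn (2012), Castillo (2012) and Yang et al. (2015). We take from them the idea of measuring the covariate trend in the Hilbert space of the prior. Those theorems also require the nuisance function to be regular enough to estimate, which cannot be checked for an unmeasured confounder.

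We analyze the marginal posterior of the ordinary spatial model, with its variances unknown, when the covariate is a smooth trend plus independent Gaussian noise. There are three contributions. First, we bound the confounding bias by a quantity that does not involve the confounder. For Matérn priors with fixed range, and for second-order intrinsic priors on grid-like maps, this gives asymptotic coverage at least nominal over all confounders of bounded mean square, even with one observation per area (Theorem 1 and Corollary 1). To our knowledge, no earlier coverage result for this posterior allows a confounder with no regularity. Second, we find the exact limiting bias of the intrinsic conditional autoregressive (CAR) model for smooth confounders on a periodic square grid (Theorem 2). Replication has no effect on this limit until the within-area sample size is comparable to the number of areas. Third, on the same grid, we show that a rough confounder drives the coverage of the Leroux and nonspatial models to zero when replication grows more slowly than the number of areas (Theorem 3). Technical arguments are collected in the appendices.

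## 2. Multilevel model with an unmeasured confounder

Area $i=1,\dots,n$ contains $m_i\ge1$ observations. Let $N=\sum_i m_i$, and let $Z$ be the $N\times n$ incidence matrix. The fitted model is

$$Y=\beta_0\mathbf 1+\beta_1x+Z\theta+\varepsilon,\qquad \theta\mid\tau^2\sim\mathcal N_n(0,\tau^2K),\qquad \varepsilon\mid\sigma^2\sim\mathcal N_N(0,\sigma^2I).\tag{1}$$

As in Lin and Warren (2026), the coefficients have flat priors, and $\sigma^2$ and $\tau^2$ are independent $\mathrm{IG}(a,b)$ with fixed $a,b>0$.

The matrix $K$ is known and positive semidefinite. Let $L$ be the Laplacian of a connected map and $L^+$ its pseudoinverse. Then $K=I$ gives the nonspatial model, $K=L^+$ the intrinsic CAR model (Besag et al. 1991), and $K=n^{-1}(L^+)^2$ a scaled second-order intrinsic model (Rue and Held 2005). One may also evaluate a covariance function at the area centroids. The model of Leroux et al. (2000) has an additional parameter and is treated in Section 4.2.

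We do not assume that (1) is correct. The data are generated by

$$x=Z\mu+e,\qquad e\sim\mathcal N_N(0,\sigma_x^2I),\qquad Y=\beta_0^*\mathbf 1+\beta_1^*x+r,\tag{2}$$

where $\sigma_x>0$ is fixed and the trend $\mu\in\mathbb R^n$ and residual $r\in\mathbb R^N$ are nonrandom. The residual contains the confounder and the errors, and it may be related to $\mu$ in any way. A random $r$ independent of $e$ is covered by conditioning.

The roughness of the trend is measured by

$$\|\mu\|_K^2=\min\{\gamma^\top K\gamma:\ \mu-K\gamma\text{ is a constant vector}\}.$$

This equals $\mu^\top L\mu$ for the intrinsic CAR model and $n\|L\mu\|^2$ for the second-order model.

Choose an $N\times(N-1)$ matrix $H$ with orthonormal columns orthogonal to $\mathbf 1$, such that $H^\top ZKZ^\top H$ is diagonal with entries $\kappa_1\ge\dots\ge\kappa_{N-1}\ge0$. A subscript $k$ denotes a coordinate in this basis, so that $r_k=(H^\top r)_k$ and $\mu_k=(H^\top Z\mu)_k$. The $e_k$ are again independent $\mathcal N(0,\sigma_x^2)$. The rows of $H^\top ZK^{1/2}$ are orthogonal with squared lengths $\kappa_k$, so

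$$\mu_k=\sqrt{\kappa_k}\,\phi_k,\qquad \sum_k\phi_k^2\le\|\mu\|_K^2.\tag{3}$$

**Assumption 1.** For a constant $C$, we have $\|r\|^2\le CN$, $\|\mu\|_K\le C$ and $\sum_k\kappa_k\le CN\log N$.

The last condition holds if the average prior variance $N^{-1}\sum_im_iK_{ii}$ is $O(\log N)$. The quantity that will control the bias is

$$\delta_N^2=\frac{\|\mu\|_K^2}{\sigma_x^2}\cdot\frac{G(u_0)}{N},\qquad G(u)=\sum_k\frac{\kappa_k}{1+u\kappa_k},\qquad u_0=N^{-2/3}.$$

It does not depend on $r$, and Assumption 1 gives $\delta_N^2=O(\log N)$.

Limits are taken as $N\to\infty$ along an arbitrary sequence of designs, trends and residuals satisfying the stated conditions with fixed constants. The conclusions are therefore uniform over these inputs. The symbols $O_p$ and $o_p$ refer to the joint law of the data and one posterior draw. The constants $c,C>0$ may change from line to line. In derivations we rescale $x$ so that $\sigma_x=1$.

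## 3. When spatial random effects remove confounding

### 3.1. Full conditional distributions

Put $t=\beta_1-\beta_1^*$, $\tilde r=r-tx$ and $u=\tau^2/\sigma^2$, and define

$$w_k=\frac1{1+u\kappa_k},\qquad p_k=1-w_k,\qquad W=\sum_kw_k,\qquad P=\sum_kp_k=uG(u).$$

For nonnegative weights $\alpha_k$, write $\|y\|_\alpha^2=\sum_k\alpha_ky_k^2$. Integrating out $\beta_0$ and $\theta$ leaves a posterior density for $(t,\sigma^2,\tau^2)$ proportional to

$$\pi(\sigma^2)\,\pi(\tau^2)\prod_k\Big(\frac{w_k}{\sigma^2}\Big)^{1/2}\exp\Big(-\frac{\|\tilde r\|_w^2}{2\sigma^2}\Big),\tag{4}$$

where $\pi$ is the $\mathrm{IG}(a,b)$ density. This posterior is proper almost surely (Appendix A). Completing the square gives

$$t=\frac{\sigma}{\sqrt J}(z+\zeta),\qquad J=\|x\|_w^2,\qquad z=\frac{\sum_kw_kx_kr_k}{\sigma\sqrt J},\tag{5}$$

where $\zeta$ is standard normal given the data and the variances. The contribution of the trend to $z$ is

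$$B=\frac{\sum_kw_k\mu_kr_k}{\sigma\sqrt J}.$$

This is the confounding bias, measured in full conditional standard deviations.

We next show that a posterior draw of each variance nearly solves its score equation. Let $y$ be $\log\sigma^2$ or $\log\tau^2$, and let $\exp\{\ell(y)\}$ be its density given $t$ and the other variance. Differentiation gives $2\ell'=R-M$, where, respectively,

$$(R,M)=\Big(\frac{\|\tilde r\|_{w^2}^2+2b}{\sigma^2},\ W+2a\Big)\quad\text{or}\quad\Big(\frac{\|\tilde r\|_{pw}^2+2b/u}{\sigma^2},\ P+2a\Big).$$

As functions of $y$, the terms of $R$ are nonnegative multiples of $\exp(-y)$ and of $\exp(y)/(\sigma^2+\tau^2\kappa_k)^2$. Hence $|R'|\le R$, and similarly $|M'|\le M$.

Let $D=(R-M)/\sqrt M$, so that $|D'|\le\frac32|D|+2\sqrt M$. Since $M\ge2a$, the function $F=M^{-1/2}\arctan D$ is bounded and satisfies $|F'|\le2+2/\sqrt{2a}$. Integration by parts gives

$$\mathrm E(D\arctan D)=2\,\mathrm E(\ell'F)=-2\,\mathrm E F'.$$

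Thus $\mathrm E|D|$ is bounded by a constant depending only on $a$. The same holds for $\mathrm E|\sqrt R-\sqrt M|$, because $|\sqrt R-\sqrt M|\le|D|$. Finally, $w_k^2+p_kw_k=w_k$, so replacing $\tilde r$ by $r$ changes $\sqrt R$ by at most $|t|\sqrt J/\sigma=|z+\zeta|$.

**Proposition 1 (Score equations for a posterior draw).** *A draw from (4) satisfies*

$$\frac{(\|\tilde r\|_{w^2}^2+2b)^{1/2}}{\sigma}=\sqrt W+O_p(1),\tag{6}$$

$$\frac{(\|\tilde r\|_{pw}^2+2b/u)^{1/2}}{\sigma}=\sqrt P+O_p(1).\tag{7}$$

*Both equations hold with $r$ in place of $\tilde r$ if the remainders are replaced by $O_p(1+|z|)$.*

### 3.2. Coverage at every within-area sample size

Equation (7) will control the bias, and (6) will control the sampling variance. Appendix A shows that, under Assumption 1, $\sigma^2/W=O_p(N^{-1})$, and that with probability tending to one $u$ lies in the nonrandom interval

$$\mathcal U=\{u:\ u_0\le u\le\exp(2N^2),\ W(u)\ge N^{1/3}\}.$$

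Assumption 1 gives $W(u_0)=N-O(N^{1/3}\log N)$. The function $uW(u)$ is increasing. The ratio $G(u)/W(u)$ is nonincreasing, since it is a weighted mean of the $\kappa_k$ whose weights shift toward smaller $\kappa_k$ as $u$ grows. Hence, for $u\ge u_0$ and large $N$,

$$uW\ge\tfrac12N^{1/3},\qquad \|\mu\|_K\sqrt{G/W}\le\delta_N+O(N^{-1/2}).\tag{8}$$

By (3) and (8), $\|\mu\|_w^2\le C/u\le CN^{-1/3}W$. Combining this with the Gaussian bounds (A.2), we have with probability tending to one, simultaneously for all $u\in\mathcal U$,

$$\Big|\sqrt{J/W}-1\Big|\le CN^{-1/6}\log N,\qquad \Big|\sum_kw_kr_ke_k\Big|\le C\sqrt{\log N}\,\|r\|_{w^2}.\tag{9}$$

Define two functions of the variances that do not involve $e$:

$$X=\frac{\|r\|_{w^2}}{\sigma\sqrt W},\qquad B^\circ=\frac{\sum_kw_k\mu_kr_k}{\sigma\sqrt W}.$$

Equation (6) gives $X\le1+O_p\{N^{-1/6}(1+|z|)\}$. Since $\kappa_kw_k^2=p_kw_k/u$, the Cauchy–Schwarz inequality, (3), (7) and (8) give

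$$|B^\circ|\le\frac{\|\mu\|_K\,\|r\|_{pw}}{\sigma\sqrt{uW}}\le\delta_N+O_p\{N^{-1/6}(1+|z|)\}.\tag{10}$$

The residual has dropped out of the leading term. A confounder that would cause a larger bias at some value of $\tau^2$ violates (7) there, so the posterior avoids that value.

By (9), $|z|\le C(\sqrt{\log N}\,X+|B^\circ|)$. Inserting the two bounds and solving for $|z|$ gives $z=O_p(\sqrt{\log N})$. With $\eta=N^{-1/7}$, the posterior therefore concentrates on the nonrandom set

$$\mathcal G=\{(\sigma^2,\tau^2):\ u\in\mathcal U,\ X\le1+\eta,\ |B^\circ|\le\delta_N+\eta\}.$$

In particular, $|B|\le\delta_N+o_p(1)$.

For an arbitrary residual, the posterior of the variances can have several modes, with weights that depend on $e$. The marginal posterior of $\beta_1$ then need not be close to normal. The following inequality, proved in Appendix B, handles such mixtures. Let $\psi(z)=\int_0^\infty\exp(sz-s^2/2)\,ds$.

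**Lemma 1 (Tail probabilities of mixtures).** *Let $\nu$ be a finite nonzero measure on the closed unit ball of a Euclidean space, let $A(y)=\int\psi(h^\top y)\,\nu(dh)$, and let $\xi$ be a standard Gaussian vector. For $0<\alpha\le1/2$,*

$$\Pr\Big\{\frac{A(\xi)}{A(\xi)+A(-\xi)}>1-\alpha\Big\}\le\alpha.$$

Suppose now that $\delta_N^2\log N\to0$. Let $\pi_r$ be the measure on the variances obtained by setting $t=0$ in (4). It does not depend on $e$. The posterior probabilities of $\{t>0\}\cap\mathcal G$ and $\{t<0\}\cap\mathcal G$ are proportional to

$$\int_{\mathcal G}\sigma J^{-1/2}\psi(z)\,d\pi_r\qquad\text{and}\qquad\int_{\mathcal G}\sigma J^{-1/2}\psi(-z)\,d\pi_r.$$

On $\mathcal G$, put $h_k=w_kr_k/\{(1+\eta)\sigma\sqrt W\}$ and $z^\circ=\sum_kh_ke_k$. Then $\|h\|\le1$, and (9) gives, uniformly on $\mathcal G$,

$$|z^\circ|\le C\sqrt{\log N},\qquad |z-z^\circ|\le C(\eta\sqrt{\log N}+\delta_N).$$

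Because $0<\psi'(z)/\psi(z)\le1+|z|$, the ratios $\psi(\pm z)/\psi(\pm z^\circ)$ tend to one uniformly, as does $J/W$.

Let $\nu$ be the image under $h$ of the measure $\sigma W^{-1/2}d\pi_r$ on $\mathcal G$. It is nonrandom, finite, and nonzero for large $N$. With $\xi=(e_k)$, we obtain

$$\Pi(\beta_1>\beta_1^*\mid Y,x)=\frac{A(\xi)}{A(\xi)+A(-\xi)}+o_p(1).$$

Applying Lemma 1 to $\xi$ and $-\xi$, at levels decreasing to $\alpha$, completes the proof of the main result.

**Theorem 1 (Bias and coverage under arbitrary confounding).** *Suppose the data follow (2), model (1) is fitted, and Assumption 1 holds.*

*(i) The full conditional standard deviation of $\beta_1$ is $O_p(N^{-1/2})$, the standardized bias satisfies $|B|\le\delta_N+o_p(1)$, and $\beta_1-\beta_1^*=O_p(\sqrt{\log N/N})$.*

*(ii) Suppose also that $\delta_N^2\log N\to0$. Let $q_\alpha$ be the $\alpha$ quantile of the marginal posterior of $\beta_1$. For every $0<\alpha<1/2$,*

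$$\limsup_{N\to\infty}\ \sup_{\|r\|^2\le CN}\ \max\big\{\Pr(\beta_1^*<q_\alpha),\ \Pr(\beta_1^*>q_{1-\alpha})\big\}\le\alpha.$$

*Hence every equal-tailed credible interval has asymptotic coverage at least its nominal level, uniformly in $r$.*

By part (i), the interval has length $O_p(\sqrt{\log N/N})$. In the setting of part (ii), the logarithm can be removed if $W\ge cN\max_kw_k$ for all $u$, as holds whenever $N\ge2n$. Indeed, $w_k$ is monotone in $k$, so summation by parts and Kolmogorov's inequality give $\sup_u|\sum_kw_kr_ke_k|/\max_kw_k=O_p(\sqrt N)$. Equation (5) then gives $t=O_p(N^{-1/2})$.

Model-based variances are known to remain valid under misspecification in some randomized designs (Wang et al. 2021). In Theorem 1 only the noise in the covariate acts as a randomization, and the unknown trend may be confounded.

### 3.3. Spatial priors that satisfy the condition

For every integer $l\ge1$,

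$$G(u_0)\le l/u_0+\sum_{k>l}\kappa_k.$$

Suppose that $\sum_{k>l}\kappa_k\le CNl^{-c}$. Taking $l=\lceil N^{1/6}\rceil$ shows that $G(u_0)/N$ decays as a power of $N$. We verify this tail bound in two cases.

First, let $K_{ii'}=\mathcal K(s_i,s_{i'})$, where $\mathcal K$ is a covariance function with Hölder exponent $\gamma$ on a bounded subset of $\mathbb R^d$. Divide the region into at most $l$ cells of diameter $O(l^{-1/d})$. A field with covariance $\mathcal K$ differs from a field that is constant on each cell by $O(l^{-\gamma/d})$ in mean square. The tail sum of the eigenvalues is the smallest expected squared distance to an $l$-dimensional subspace, so it is at most $CNl^{-\gamma/d}$. If $\mu_i=f(s_i)$ for a function $f$ in the reproducing kernel Hilbert space of $\mathcal K$, then projecting $f$ onto the span of the $\mathcal K(s_i,\cdot)$ gives $\|\mu\|_K\le\|f\|_{\mathcal K}$.

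Second, let $K=n^{-1}(L^+)^2$, and let $\lambda_1\le\dots\le\lambda_{n-1}$ be the positive eigenvalues of $L$. If $\lambda_k\ge ck/n$ and $\max_im_i\le CN/n$, then $\kappa_k\le CN/k^2$.

In both cases $\sum_k\kappa_k=O(N)$.

**Corollary 1 (No replication threshold).** *Under (2) with $\|r\|^2\le CN$, both parts of Theorem 1 hold in each of the following settings.*

*(a) The matrix $K$ comes from a fixed Hölder continuous covariance function on a bounded region, and $\mu_i=f(s_i)$ for a fixed $f$ in its reproducing kernel Hilbert space. The sites $s_i$ and sample sizes $m_i\ge1$ are arbitrary.*

*(b) The prior is the second-order intrinsic model, $\lambda_k\ge ck/n$, $\max_im_i\le CN/n$ and $n\|L\mu\|^2\le C$.*

Setting (a) includes every Matérn covariance with fixed range and smoothness. For the exponential covariance in the plane, the trend must lie in the Sobolev space $H^{3/2}$. Setting (b) includes the grids and trends of the next section.

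A covariate that is constant within areas, and equals a smooth trend plus independent area-level Gaussian noise, is covered by fitting the model to the area means. Unequal sampling variances of those means are absorbed in $r$.

## 4. Within-area sample size thresholds for CAR models

We now take $m_i=m$ and let the map be a $\sqrt n\times\sqrt n$ periodic grid with four neighbors per area. Its sites $s_i$ are equally spaced on the unit torus, and $n\to\infty$. In (2), let

$$\mu_i=f(s_i),\qquad r=Z\theta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N_N(0,\sigma_*^2I),\tag{11}$$

where $f$ is a fixed $C^2$ function on the torus, $\sigma_*>0$ is fixed, and $\varepsilon$ is independent of $e$. The eigenvalues of $L$ are the values of $\lambda(y)=4\sin^2(\pi y_1)+4\sin^2(\pi y_2)$ on a regular grid in $[0,1)^2$.

### 4.1. The intrinsic CAR model

For $K=L^+$, the positive $\kappa_k=m/\lambda_k$ are of order $N/k$. Assumption 1 is met, so Theorem 1(i) bounds the standardized bias by $O(\sqrt{\log N})$ for every confounder of bounded mean square. However, the series $\sum1/k$ just fails to converge, and part (ii) does not apply to a nonconstant trend. This reflects the logarithmic variogram of the planar intrinsic model (Besag and Mondal 2005).

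For a smooth confounder, the score equations can be solved asymptotically. Define

$$\omega(v)=\int_{[0,1]^2}\frac{v}{\{v+\lambda(y)\}^2}\,dy.$$

Since $\lambda(y)\sim4\pi^2|y|^2$ near the origin of the torus, $\omega$ extends continuously to $[0,\infty]$ with $\omega(0)=1/(4\pi)$ and $\omega(\infty)=0$. The function $v^2\omega(v)$ increases strictly from $0$ to $\infty$. Appendix C uses (7) to find the limit of $v=m\tau^2/\sigma^2$ and proves the following.

**Theorem 2 (Exact bias of the intrinsic CAR model).** *Assume (11) with $\theta_i^*=g(s_i)$ for a fixed $C^2$ function $g$ on the torus, and fit (1) with $K=L^+$. Suppose $1\le m\le n^C$ and $m/n\to\varrho\in[0,\infty]$. Let $v_\varrho\in[0,\infty]$ solve $v^2\omega(v)=\varrho\,(\int|\nabla g|^2+2b)/\sigma_*^2$, and put*

$$\Delta=\sqrt{\omega(v_\varrho)}\ \frac{\int\nabla f\cdot\nabla g}{\sigma_x\big(\int|\nabla g|^2+2b\big)^{1/2}}.$$

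*There are asymptotically standard normal variables $\xi_N$ such that the marginal posterior of $\sqrt N\sigma_x(\beta_1-\beta_1^*)/\sigma_*$ is within $o_p(1)$ of $\mathcal N(\xi_N+\Delta,1)$ in total variation. The coverage of the equal-tailed $1-\alpha$ interval tends to*

$$\Phi(z_*-\Delta)-\Phi(-z_*-\Delta),\qquad z_*=\Phi^{-1}(1-\alpha/2).$$

*The factor $\sqrt{\omega(v_\varrho)}$ equals $1/\sqrt{4\pi}$ whenever $m=o(n)$, and equals zero when $m/n\to\infty$.*

For example, let $\sigma_x=1$, $b=0.01$ and $f(s)=g(s)=\sqrt2\cos(2\pi s_1)$, so that a single wave across the map accounts for half of the covariate's variance. Then $\Delta\approx\sqrt\pi$ for all $m=o(n)$, and a 95% interval has limiting coverage of about 57%. For the same data, Corollary 1(b) gives limiting coverage of at least 95% under the second-order prior.

### 4.2. The Leroux and nonspatial models

The Leroux model uses $K=Q(\rho)^{-1}$, where $Q(\rho)=\rho L+(1-\rho)I$ and $\rho\sim\mathrm{Uniform}(0,1)$. A rough confounder keeps the posterior of $\rho$ away from one. The squared norm $\|\mu\|_K^2$ is then of order $n$ even for a smooth trend, and the protection in (10) is lost. Appendix D shows that the standardized bias is of exact order $\sqrt{n/m}$.

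**Theorem 3 (Replication threshold under a rough confounder).** *Assume (11), with*

$$\|\theta^*\|^2\le Cn,\qquad \theta^{*\top}L\theta^*\ge cn,\qquad \frac1n\sum_i(\mu_i-\bar\mu)\theta_i^*\to c_0\ne0.$$

*Let $m\to\infty$, and fit either the Leroux model or the nonspatial model. The coverage of the equal-tailed $1-\alpha$ interval tends to zero if $m/n\to0$, and to $1-\alpha$ if $m/n\to\infty$.*

The conditions hold almost surely if $f$ is nonconstant and $\theta^*$ is $\mu$ plus independent standard normal area effects. For the nonspatial model, the conclusion reflects the familiar bias of random-effects estimators when the effects are correlated with the covariate (Mundlak 1978). The theorem shows that estimating $\rho$ does not lower the order of replication required.

## 5. Discussion

Without confounding, Lin and Warren (2026) find that moderate replication can make the choice of random-effects prior unimportant. With confounding, the choice can matter until each area contains about as many observations as the map has areas. A prior satisfying Corollary 1 needs no replication, while the three priors of Section 4 can be miscalibrated below that order.

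The regularity required in Theorem 1 concerns the covariate, which is observed. This suggests choosing $K$ to suit the covariate's trend and leaving $\tau^2$ to adapt to the outcome. Theorem 3 shows that also learning the correlation parameter from the outcome can remove the protection. When the covariate varies within areas, including its area means as a regressor is another remedy (Mundlak 1978). That remedy is unavailable for area-level covariates or with one observation per area.

The results have several limits. They are asymptotic, and we report no simulations. We assume a constant linear effect and independent, homoscedastic Gaussian noise in the covariate. Theorem 1 treats $K$ as fixed, and Theorems 2 and 3 are proved only on periodic grids. Non-Gaussian errors are allowed in Theorem 1, but logistic and Poisson likelihoods are not covered. It remains open whether the score equation for $\tau^2$ gives the same protection in those models.

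## Appendix A. Preliminary bounds

### A.1. Range of the variance parameters

Since $J\ge w_1x_1^2$ and all $w_k\le1$, the integral of (4) over $t$ is at most

$$C\,\pi(\sigma^2)\,\pi(\tau^2)\,\sigma^{-(N-2)}/|x_1|.$$

This proves propriety. We have $1/|x_1|=O_p(1)$, and the prior mean of $\sigma^{-(N-2)}$ is $\exp\{O(N\log N)\}$. Restricting to $\sigma^2,\tau^2\in[1,2]$ and $|t|\le1/N$ shows that the total mass of (4) is at least $\exp\{-O_p(N\log N)\}$. The prior probability of $\tau^2>\exp(N^2)$ is $O\{\exp(-aN^2)\}$, so the posterior probability of this event tends to zero.

Put $W_+=W+\log N$. Squaring and adding (6) and (7) gives

$$\frac{\|\tilde r\|_w^2}{\sigma^2}+\frac{2b}{\sigma^2}+\frac{2b}{\tau^2}=N+O_p(\sqrt N).\tag{A.1}$$

By (7), $\tau^{-2}=O_p(1+P)$. Since $P\le C\tau^2N\log N/\sigma^2$, it follows that

$$\tau^{-2}=O_p\big(1+\sqrt{N\log N}/\sigma\big).$$

By (5), $\|\tilde r\|_w^2=\sum_kw_k\tilde r_kr_k+\sigma^2(z+\zeta)\zeta$ and $|z|\le\|r\|/\sigma$. The Cauchy–Schwarz inequality and (6) therefore give

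$$\|\tilde r\|_w^2/\sigma^2=O_p\big(1+\sqrt{NW_+}/\sigma\big).$$

Substituting in (A.1) yields $N=O_p(1+\sqrt{NW_+}/\sigma+W_+/\sigma^2)$, so $\sigma^2/W_+=O_p(N^{-1})$.

In particular $\sigma^2=O_p(1)$, and hence $1/u=\sigma^2/\tau^2=O_p(\sqrt{N\log N})$. Equation (6) also gives $\sigma^{-2}=O_p(W_+)$. This implies $N=O_p(W_+^2)$ and $u=O_p(N\tau^2)$. Together these bounds show that $u\in\mathcal U$ with probability tending to one, and that $\sigma^2/W=O_p(N^{-1})$.

### A.2. Uniform Gaussian bounds

Let $\xi_k$ be independent standard normal variables. Let $\alpha_k(u)=c_k\tilde\alpha_k(u)$, where the $c_k$ are nonrandom and $\tilde\alpha$ is one of $w$, $w^2$, $p$ and $pw$. With probability tending to one, for all $u\in\mathcal U$,

$$\Big|\sum_k\alpha_k\xi_k\Big|\le C\sqrt{\log N}\,\|\alpha\|,\qquad \Big|\sum_k\tilde\alpha_k(\xi_k^2-1)\Big|\le C\log N\,\|\tilde\alpha\|.\tag{A.2}$$

To see this, fix $u$. The first sum is Gaussian with standard deviation $\|\alpha\|$. The second exceeds $2(\sqrt y+y)\|\tilde\alpha\|$ in absolute value with probability at most $2\exp(-y)$ (Laurent and Massart 2000, Lemma 1). Take a union bound over a grid in $\log u$ of mesh $N^{-2}$, which has $O(N^4)$ points. Between grid points each weight changes by a factor $1+O(N^{-2})$. The resulting error is negligible, because the vectors $(\xi_k)$ and $(\xi_k^2-1)$ have norms $O_p(\sqrt N)$.

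## Appendix B. Proof of Lemma 1

The argument combines the logarithmic test functions of Moser (1961) with the covariance representation of Helffer and Sjöstrand (1994). Expectations are under the standard Gaussian law. Let $\mathcal L=\nabla^2-y\cdot\nabla$ be the Ornstein–Uhlenbeck operator, where $\nabla^2$ is the Laplacian, and let $T_s$ be its semigroup. We use the standard identities (Bakry et al. 2014)

$$\mathrm E(U\,\mathcal LV)=-\mathrm E(\nabla U\cdot\nabla V),\qquad \operatorname{Var}U=\int_0^\infty \exp(-s)\,\mathrm E(\nabla U\cdot T_s\nabla U)\,ds.$$

Since $\psi'=1+z\psi$, we have $\psi''-z\psi'=\psi$. Together with $\psi''>0$ and $\|h\|\le1$, this gives $\mathcal LA\le A$. The functions $\ell_\pm(y)=\log A(\pm y)$ therefore satisfy

$$\mathcal L\ell_\pm+|\nabla\ell_\pm|^2\le1.\tag{B.1}$$

Their first and second derivatives grow at most polynomially, which justifies the integrations by parts below.

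Let $\Lambda=\ell_+-\ell_-$. Take a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ with compactly supported derivative, and put

$$U=\chi(\Lambda),\qquad S=\int_0^\infty \exp(-s)\,T_s|\nabla U|\,ds.$$

Then $(1-\mathcal L)S=|\nabla U|$, and the two identities give

$$\operatorname{Var}U\le\mathrm E(S|\nabla U|)=\mathrm E(S^2+|\nabla S|^2)=:\mathcal I.$$

Multiply (B.1) for $\ell_+$ by $S^2(1-U)$, multiply (B.1) for $\ell_-$ by $S^2U$, add, and integrate by parts. The result is

$$\mathrm E\Big[S^2\chi'(\Lambda)|\nabla\Lambda|^2+(1-U)|S\nabla\ell_+-\nabla S|^2+U|S\nabla\ell_--\nabla S|^2\Big]\le\mathcal I.$$

Since $|\nabla U|=\chi'(\Lambda)|\nabla\Lambda|$, the Cauchy–Schwarz inequality gives

$$\mathcal I^2\le\mathrm E\chi'(\Lambda)\cdot\mathrm E\{S^2\chi'(\Lambda)|\nabla\Lambda|^2\}\le\mathcal I\,\mathrm E\chi'(\Lambda).$$

Hence $\operatorname{Var}\chi(\Lambda)\le\mathrm E\chi'(\Lambda)$.

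Let $F$ be the distribution function of $\Lambda$, and rescale $\chi$ so that it tends to a unit step at $s$. Lebesgue's differentiation theorem gives $F'(s)\ge F(s)\{1-F(s)\}$ for almost every $s$. The nondecreasing function $\log\{F/(1-F)\}$ thus has derivative at least one almost everywhere on the set where it is finite. Since $\Lambda$ is odd, $F(0)\ge1/2$. Therefore $1-F(s)\le1/\{1+\exp(s)\}$ for $s\ge0$. Taking $s=\log\{(1-\alpha)/\alpha\}$ proves the lemma. ∎

## Appendix C. Proof of Theorem 2

Rescale $Y$ so that $\sigma_*=1$. This replaces $g$ by $g/\sigma_*$ and $b$ by $b/\sigma_*^2$, and leaves $\Delta$ unchanged. Assumption 1 holds with probability tending to one, so we may apply Theorem 1(i) and its derivation conditionally on $\varepsilon$. In particular $u\in\mathcal U$, and (6) and (7) hold for $r$ with remainders $O_p(\sqrt{\log N})$. Note that $\log N=O(\log n)$.

**Spectral sums.** Take the between-area columns of $H$ to be $Z\mathbf u_k/\sqrt m$, where the $\mathbf u_k$ are orthonormal eigenvectors of $L$. The coordinates of $Z\mu$ and $Z\theta^*$ are $\sqrt{\kappa_k}\phi_k$ and $\theta_k^*=\sqrt{\kappa_k}\gamma_k$, with

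$$\phi_k=\sqrt{\lambda_k}\,\mathbf u_k^\top\mu,\qquad \gamma_k=\sqrt{\lambda_k}\,\mathbf u_k^\top\theta^*.$$

Put $v=mu\ge n^{-2/3}$. Then $p_k=v/(v+\lambda_k)$ for between-area coordinates, and $p_k=0$ otherwise.

Since $g$ is $C^2$, $\sum_kw_k\gamma_k^2\le\|L\theta^*\|^2/v=O\{1/(nv)\}\to0$. Hence, uniformly on $\mathcal U$,

$$\sum_kp_k^2\gamma_k^2\to\int|\nabla g|^2=:\mathcal E,\qquad \sum_kp_k\phi_k\gamma_k\to\int\nabla f\cdot\nabla g.\tag{C.1}$$

The function $\sqrt\lambda$ is Lipschitz, so $v+\lambda(y)$ varies by a factor $1+O\{(nv)^{-1/2}\}$ over a cell of the frequency grid. Let $P_2=\sum_kp_k^2$. Comparing sums with integrals gives

$$P_2=\{1+o(1)\}\,nv\,\omega(v)\asymp n\min(v,1),\qquad P\le CP_2\log(2+1/v).\tag{C.2}$$

In particular, $P_2\ge cn^{1/3}$ and $P\le CP_2\log n$.

**The error variance.** We have $\|\theta^*\|_w^2\le C/u\le CN^{-1/3}W$. By (A.2), $\|r\|_w^2=W\{1+o_p(\eta)\}$. Squaring and adding (6) and (7) therefore gives

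$$\sigma^2=(W/N)\{1+o_p(\eta)\}.\tag{C.3}$$

We claim that $P^2/(NP_2)\to0$ in probability. By passing to subsequences, we may assume that either $m\to\infty$ or $m$ is constant. In the first case the claim follows from $P^2\le nP_2$. In the second, by (C.2), it suffices to show that $v\to0$.

Let $\bar w=\max_kw_k$. A fixed fraction of the ratios $w_k/\bar w$ are at least $1/2$: the within-area coordinates if $m\ge2$, and those with $\lambda_k\ge4$ if $m=1$. Thus $\sum_kw_k^2\ge cN\bar w^2$, whereas $\|\theta^*\|_{w^2}^2\le CN^{2/3}\bar w^2$. By (A.2), $\|r\|_{w^2}^2=\{1+o_p(1)\}\sum_kw_k^2$. Now (6) and (C.3) give

$$N\sum_kw_k^2\le\{1+o_p(1)\}W^2,$$

so the empirical variance of the ratios tends to zero. If $v$ were bounded away from zero, the bound $w_k/\bar w\le\lambda_k(1/4+1/v)$ would make a fixed fraction of the ratios at most $1/4$. This contradiction proves the claim.

Since $P_2\le P$, the claim gives $P/N\to0$. Hence $W/N$, $J/N$ and $\sigma^2$ all tend to one in probability.

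**The spatial vari0ance.** Let $T=\|\theta^*\|_{pw}^2=u^{-1}\sum_kp_k^2\gamma_k^2$. By (A.2),

$$\|r\|_{pw}^2=T+P-P_2+O_p\big(\sqrt{T\log N}+\sqrt P\log N\big).$$

By (7), (C.2) and (C.3),

$$\|r\|_{pw}^2+2b/u=P-P^2/N+o_p(P_2).$$

Comparing the two equations and using the claim gives $T+2b/u=P_2\{1+o_p(1)\}$. Multiplying by $u$ and applying (C.1) and (C.2), we obtain

$$\frac nm\,v^2\omega(v)=Nu^2\omega(v)=\mathcal E+2b+o_p(1).\tag{C.4}$$

Thus $v\to v_\varrho$ in probability.

**The coefficient.** By (C.1) and (C.4),

$$\frac1{\sqrt N}\sum_kw_k\mu_k\theta_k^*=\frac{\sum_kp_k\phi_k\gamma_k}{u\sqrt N}=\Delta+o_p(1).$$

By (A.2), the sums $\sum_kw_k\mu_k\varepsilon_k$ and $\sum_kw_k\theta_k^*e_k$ are $O_p(\sqrt{\log N/u})=o_p(\sqrt N)$. Also $uP_2=O_p(1)$, so $\sum_kp_k^2\varepsilon_k^2=O_p(N^{2/3}\log N)$. Applying (A.2) conditionally on $\varepsilon$ gives $\sum_kp_k\varepsilon_ke_k=o_p(\sqrt N)$. Consequently,

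$$z=\xi_N+\Delta+o_p(1),\qquad \xi_N=N^{-1/2}\sum_k\varepsilon_ke_k,$$

and $\xi_N$ is asymptotically standard normal. By (5), the full conditional of $\sqrt N\,t$ is within $o_p(1)$ of $\mathcal N(\xi_N+\Delta,1)$ in total variation. Averaging over the posterior of the variances proves the theorem. ∎

## Appendix D. Proof of Theorem 3

Again take $\sigma_*=1$. The flat prior on $\beta_0$ removes the constant direction, so all area-level vectors in this proof are centered. Write $\bar r$ and $\bar x$ for the centered area means, and $\varepsilon_{\rm w}$ and $e_{\rm w}$ for the within-area deviations. Here we keep $\theta$ among the parameters.

**Concentration of the random effects.** After $\sigma^2$ is integrated out, the posterior density of $(t,\theta)$ relative to its prior is proportional to $S^{-N'}$, where $N'=(N-1)/2+a$ and

$$S=2b+\|\varepsilon_{\rm w}-te_{\rm w}\|^2+m\|\bar r-t\bar x-\theta\|^2.$$

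Consider the set where $|t|\le1/N$ and each coordinate of $\theta-\bar r$, in an orthonormal basis of the centered vectors, is at most $m^{-1/2}$ in absolute value. On this set $S\le N\{1+o_p(1)\}$. Restricting to $\tau^2\in[1,2]$ and $\rho\le1/2$ shows that its prior mass is at least

$$N^{-1}\exp\{-O_p(n\log m)\}=\exp\{-o_p(N)\}.$$

For fixed $\epsilon>0$, the region $S\ge(1+\epsilon)N$ contributes at most

$$\{(1+\epsilon)N\}^{1-N'}\int\frac{dt}{2b+\|\varepsilon_{\rm w}-te_{\rm w}\|^2},$$

and the integral is $O_p(1)$. Hence a posterior draw satisfies $S/N\le1+o_p(1)$.

On the other hand, $\min_t\|\varepsilon_{\rm w}-te_{\rm w}\|^2/N\to1$ in probability. It follows that $S/N\to1$, $t=o_p(1)$ and $\|\theta-\theta^*\|^2=o_p(n)$. The full conditional of $\sigma^2$ is $\mathrm{IG}(N',S/2)$, so $\sigma^2=1+o_p(1)$.

**The covariance parameters.** With probability tending to one, $\|\theta\|^2/n$ and $\theta^\top L\theta/n$ lie in a fixed compact subinterval of $(0,\infty)$. The inverse-gamma full conditional of $\tau^2$ shows that the same is true of $\tau^2$.

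In the Leroux model, the density of $\rho$ given $\theta$ is proportional to

$$\prod_{k=1}^{n-1}(\rho\lambda_k+1-\rho)^{1/2}\,\{2b+\theta^\top Q(\rho)\theta\}^{-(n-1)/2-a}.$$

For $\rho\ge1/2$, its logarithmic derivative is at most $Cn-\frac12\sum_k(\lambda_k+1-\rho)^{-1}$. Because $\int dy/\lambda(y)=\infty$ in two dimensions, there is a fixed $\rho_1<1$ such that this derivative is at most $-n$ on $[\rho_1,1)$ for large $n$. Thus $\rho\le(1+\rho_1)/2$ with probability tending to one. In both models, $(1-\rho)/\tau^2$ therefore lies between two positive constants with probability tending to one.

**The coefficient.** Condition on $\theta+t\bar x$ and the covariance parameters. Then $t$ is normal with precision

$$J_1=\frac{\|e_{\rm w}\|^2}{\sigma^2}+\frac{\bar x^\top Q(\rho)\bar x}{\tau^2}=N\{1+o_p(1)\}.$$

Completing the square gives

$$\frac{t\|e_{\rm w}\|^2}{\sigma^2}=\frac{e_{\rm w}^\top\varepsilon_{\rm w}}{\sigma^2}+\frac{\bar x^\top Q(\rho)\theta}{\tau^2}+\sqrt{J_1}\,\zeta,$$

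where $\zeta$ is standard normal given the data. We have $\|\bar x-\mu\|^2=o_p(n)$, $\|L\mu\|\to0$ and $\|Q(\rho)\|\le8$. Hence $\bar x^\top Q(\rho)\theta=n\{(1-\rho)c_0+o_p(1)\}$, and

$$\sqrt N\,t=\frac{e_{\rm w}^\top\varepsilon_{\rm w}}{\|e_{\rm w}\|}+\zeta+\sqrt{\frac nm}\Big\{\frac{(1-\rho)c_0}{\tau^2}+o_p(1)\Big\}+o_p(1).$$

The first term is standard normal and is determined by the data. If $m/n\to\infty$, the third term vanishes and the coverage tends to $1-\alpha$. If $m/n\to0$, it diverges with the sign of $c_0$. The posterior then concentrates on one side of $\beta_1^*$, and the coverage tends to zero. ∎
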